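# Limits of finite-dimensional steering control for single-track vehicle models with distributed tire friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the tires of a single-track vehicle obey transport PDEs, static steering feedback designed on the quasi-static model is known to be locally stabilizing if the tire time scale is small enough. This paper determines how far that result extends in two directions, for tires without damping terms and time-invariant controllers that measure sideslip and yaw rate.

First, consider straight running with exponential-polynomial contact pressures and unequal contact lengths. The least order of a front-steering controller with large decay rate $\sigma$ is $\exp(\ell\sigma/v_x)$ up to constant factors, where $\ell$ is an explicit length. The lower bound holds at every speed $v_x$, and the upper bound at all but countably many. With all-wheel steering, the least order is only linear in $\sigma$.

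Second, consider rigid carcasses, a log-concave front pressure, and steady turns just before a nondegenerate front friction peak, with negative rear cornering stiffness. Each such turn has an explicit critical speed. Below it, no static front-steering gain is exponentially stabilizing. At it, no front-steering controller of any order is, although the quasi-static model is controllable. The critical speed is asymptotically sharp and diverges at the peak.

*Keywords:* Vehicle dynamics; distributed friction; hyperbolic ODE-PDE systems; controller order; fundamental limitations

## 1 Introduction

Steering controllers are usually designed with tire forces that depend statically on slip. The contact patch, however, remembers the slip over one contact length, and this memory can change the stability of the vehicle (Takács and Stépán 2013). Romano et al. (2026b) model it by coupling the rigid-body equations to one semilinear transport PDE per axle. Controllers that use the distributed state have been designed for vehicles with both axles steered (Romano et al. 2026c,d).

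Romano et al. (2026a), hereafter [R], justified the classical design by singular perturbations. Their Theorem 4.1 concerns a static gain that stabilizes the linearized quasi-static model. Such a gain also stabilizes the ODE-PDE model locally, provided that the ratio $\tau_z$ of contact length to speed lies below a threshold depending on the equilibrium and the gain.

Two questions remain. As remarked in [R], the decay rate is assigned only for the reduced model, so the cost of assigning it for the full model is unknown. It is also unknown how large the best gain can make the threshold.

General theory does not settle these questions. Finite-dimensional stabilizers exist for wide classes of infinite-dimensional plants (Kamen et al. 1985; Xia et al. 2023), but these results do not determine the least order. Exact results on the spectral abscissa are available for equations with one delay (Boussaada et al. 2021) and for scalar equations with two delays (Fueyo et al. 2022). For the vehicle, two delays interact with a controller of unrestricted order.

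The first contribution concerns the least order that achieves a large decay rate $\sigma$ at straight running. For tires without damping terms and with exponential-polynomial pressures, Theorems 3.1 and 4.1 give the following.

| Steering | Contact lengths | Least order |
|---|---|---|
| front | $L_1\ne L_2$ | $\asymp e^{\ell\sigma/v_x}$ |
| front | $L_1=L_2$ | $O(\sigma)$ |
| all-wheel | $L_1\ne L_2$ | $\asymp\sigma$ |

The upper bounds for front steering exclude at most countably many speeds. With constant or exponential pressure, the vehicle simulated in [R] belongs to the first row, with $\ell=0.09$ m.

The second contribution concerns the threshold. A rigid front tire with log-concave pressure is shown to have a right-half-plane zero just before a nondegenerate friction peak. If the rear tire is rigid and has negative cornering stiffness, the range of $\tau_z$ in which any static front-steering gain works shrinks in proportion to the front cornering stiffness. Theorem 5.1 gives the sharp constant.

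Section 2 introduces the model and its characteristic function. Section 3 proves the lower bounds on the order, and Section 4 constructs matching controllers. Section 5 treats the threshold, and Section 6 concludes.

### Notation

For $\rho\ge0$, $\mathbb H_\rho\triangleq\{s\in\mathbb C:\operatorname{Re}s\ge-\rho\}$. The positive constants $c,C$ may change from line to line. They may depend on the vehicle and, in Sections 2–4, on its speed, but never on the controller or the decay rate. The relation $f\asymp g$ means $cg\le f\le Cg$. An entire function has *exponential type* if its modulus is at most $Ce^{C|s|}$, and is *real* if it is real on $\mathbb R$.

## 2 Model description and preliminaries

### 2.1 Model description

#### 2.1.1 Vehicle and controllers

The model is Parametrization 2.2 of [R], without regularization of the absolute value. The sideslip $\beta$, yaw rate $r$ and bristle deflections $z_i(\xi,t)$, $\xi\in(0,1)$, obey

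$$
\begin{aligned}
&\dot\beta=-\frac{F_{y1}+F_{y2}}{mv_x}-r,\qquad \dot r=-\frac{l_1F_{y1}-l_2F_{y2}}{I_z},\qquad F_{yi}=F_{zi}\bar\sigma_{0,i}\int_0^1\bar p_iz_i\,d\xi,\\
&\frac{L_i}{v_x}\partial_tz_i+\partial_\xi z_i=-\frac{\bar\sigma_{0,i}|\alpha_i|}{\bar\mu_i(\alpha_i)}\Big(z_i-\psi_i\int_0^1\bar p_iz_i\,d\xi\Big)+\psi_i\int_0^1\bar p_i\,\partial_\xi z_i\,d\xi+2\phi_i\alpha_i,\\
&z_i(0,t)=0,\qquad \alpha_1=\beta+\frac{l_1r}{v_x}-\delta_1,\qquad \alpha_2=\beta-\frac{l_2r}{v_x}-\chi\delta_2 .
\end{aligned}\tag{1}
$$

The steering angles are $\delta_i$, with $\chi=0$ for front steering and $\chi=1$ for all-wheel steering. The pressures $\bar p_i\in C^1([0,1])$ are nonnegative with unit integral. The friction coefficients $\bar\mu_i\in C^2(\mathbb R)$ are bounded below by a positive constant. The carcass parameters satisfy $\psi_i=1-\phi_i\in[0,1)$, and $\psi_i=0$ describes a rigid carcass. All other parameters are positive, and $l\triangleq l_1+l_2$.

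A *controller of order* $n\ge0$ has a state $x_c\in\mathbb R^n$. Both $\dot x_c$ and the steering angles are $C^1$ functions of $(x_c,\beta,r)$, and the target equilibrium is preserved with $x_c=0$. The controllers of [R] have order zero.

Let $x$ be the deviation of the closed-loop state from equilibrium, in $\mathbb R^{n+2}\times L^2((0,1);\mathbb R^2)$. A controller *achieves the rate* $\sigma>0$ if $\|x(t)\|\le Me^{-\sigma t}\|x(0)\|$ for some $M$ and all sufficiently small $x(0)$. It is *stabilizing* if it achieves some rate. The least order achieving $\sigma$ at straight running, the zero equilibrium, is denoted by $n^*(\sigma)$. Throughout,

$$\rho\triangleq\sigma/v_x .$$

#### 2.1.2 Characteristic function

Linearize at straight running and seek solutions proportional to $e^{v_xst}$. The right-hand side of each PDE is then independent of $\xi$. Calling it $2\phi_iu_i$ gives $z_i=2\phi_iu_i(1-e^{-L_is\xi})/(L_is)$. Define

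$$
P_i(s)\triangleq\int_0^1\bar p_ie^{-L_is\xi}d\xi,\qquad d_i\triangleq1-\psi_iP_i,\qquad c_i\triangleq\kappa_i\frac{1-P_i}{s},\qquad \kappa_i\triangleq\frac{2\phi_iF_{zi}\bar\sigma_{0,i}}{L_iv_x^2}.
$$

These functions are entire, $c_i$ is positive on $\mathbb R$, and

$$d_i=\phi_i+\psi_isc_i/\kappa_i.\tag{2}$$

With $\hat r\triangleq r/v_x$, the eigenvalue problem becomes

$$
s\beta+\hat r=-\frac{c_1u_1+c_2u_2}{m},\quad s\hat r=-\frac{l_1c_1u_1-l_2c_2u_2}{I_z},\quad d_iu_i=\alpha_i,\quad sx_c=A_cx_c+B_c\begin{bmatrix}\beta\\ \hat r\end{bmatrix},\tag{3}
$$

where the $\alpha_i$ are linear in $(\beta,\hat r,x_c)$. Let $E(s)$ be the determinant of (3), and let $D(s)\triangleq\det(sI-A_c)$. Then $E/s^{n+2}\to1$ as $|s|\to\infty$ in any $\mathbb H_\rho$.

**Lemma 2.1.** *If a controller achieves the rate $\sigma$, then $E$ has no zero with $\operatorname{Re}s>-\rho$. If $E$ has no zero in $\mathbb H_\rho$, then the controller achieves the rate $\sigma$.*

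*Proof.* The closed loop reads $\dot x=\mathscr Ax+\mathscr R(x)$. As in [R], $\mathscr A$ generates a $C_0$-semigroup, while $\mathscr R$ is locally Lipschitz and $o(\|x\|)$. By variation of constants, the solution from $\epsilon x_0$, divided by $\epsilon$, tends to $e^{t\mathscr A}x_0$ as $\epsilon\to0$. The semigroup therefore inherits the decay estimate. Every zero $s$ of $E$ gives an eigenvalue $v_xs$, which proves the first claim.

Conversely, the equation $(v_xs-\mathscr A)x=y$ adds a convolution term to each $z_i$. Its supremum norm is $O(\|y\|)$, uniformly on $\mathbb H_\rho$. The equation thus reduces to (3) with forcing $O(\|y\|)$. After the rows for $\beta,\hat r,x_c$ are divided by $s$, the matrix of (3) has an invertible limit at infinity. Hence the resolvent is bounded for $s\in\mathbb H_\rho$.

In a Hilbert space, this implies that the growth bound is less than $-\sigma$ (Prüss 1984). Gronwall's inequality then gives the local nonlinear estimate. ∎

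For $\chi=0$, the linearized controller can be written as $\alpha_1=-(N_1\alpha_2+N_2\hat r)/D$, with real polynomials $N_j$ of degree at most $n$. Every such triple with $D$ monic of degree $n$ has a realization of order $n$, in observer form. Set

$$
a\triangleq\frac{l_1}{I_z}-\Big(\frac1m-\frac{l_1l_2}{I_z}\Big)s,\qquad b\triangleq\frac{l_2}{I_z}+\Big(\frac1m+\frac{l_2^2}{I_z}\Big)s,
$$

$$
\Delta\triangleq s^2d_2+bc_2,\qquad \Pi\triangleq-\frac{l_1sd_2+lc_2/m}{I_z}.
$$

The block of (3) in $(\beta,\hat r,u_2)$ has determinant $\Delta$, and it gives $(\alpha_2,\hat r)=(ad_2,\Pi)\,c_1u_1/\Delta$. Therefore

$$
E=Df_0+N_1f_1+N_2f_2,\qquad f_0\triangleq d_1\Delta,\quad f_1\triangleq c_1ad_2,\quad f_2\triangleq c_1\Pi.\tag{4}
$$

### 2.2 Assumptions and preliminaries

**Assumption 2.1 (Pressure).** Each $\bar p_i$ is an exponential polynomial, that is, a solution of a homogeneous linear ODE with constant coefficients.

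This covers constant, exponential and parabolic pressures. Let $j_i\ge0$ be the order to which $\bar p_i$ vanishes at $\xi=1$, and define

$$
\nu_1\triangleq j_1+1,\qquad \nu_2\triangleq\begin{cases}j_2+1,&\psi_2>0,\\ j_2+3,&\psi_2=0,\end{cases}\qquad \ell\triangleq\min\Big\{\frac{L_1}{\nu_1},\frac{L_2}{\nu_2}\Big\}.\tag{5}
$$

Write $e_i\triangleq e^{-L_is}$. Then $P_i=R_i-S_ie_i$, where $R_i$ and $S_i$ are the Laplace transforms of $\bar p_i(\cdot)$ and $\bar p_i(1+\cdot)$ over $(0,\infty)$, evaluated at $L_is$. Both are strictly proper rational functions, and $|S_i|\asymp|s|^{-j_i-1}$ at infinity.

Substitution gives, with nonzero rational $\theta_1,\theta_2$,

$$
c_1=\theta_1(e_1-w_1),\qquad \Delta=\theta_2(e_2-w_2),\tag{6}
$$

$$
w_1\triangleq\frac{R_1-1}{S_1},\qquad w_2\triangleq\frac1{S_2}\Big(R_2-\frac{s^3+\kappa_2b}{\psi_2s^3+\kappa_2b}\Big).
$$

In particular, $|w_i|\asymp|s|^{\nu_i}$ at infinity. The identities (6) also hold when $e_1,e_2$ are treated as indeterminates.

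Let $\mathcal I$ be the set of combinations of $f_0,f_1,f_2$ with real polynomial coefficients. Then

$$\Delta\in\mathcal I,\qquad ac_1\in\mathcal I.\tag{7}$$

Indeed, $l_1b-l_2a=ls/m$ implies $l\Delta=-m(l_2sad_2+I_zb\Pi)$. Thus $c_1\Delta\in\mathcal I$, and (2) applied to $f_0$ gives $\Delta\in\mathcal I$. Similarly, $I_zaf_2+l_1sf_1=-lac_1c_2/m$, and (2) applied to $f_1$ gives $ac_1\in\mathcal I$.

**Assumption 2.2 (No fixed modes).** The functions $f_0,f_1,f_2$ have no common zero.

By (4), this condition is necessary for front steering to achieve every rate. It is used only for upper bounds.

**Proposition 2.1.** *With the other parameters fixed, Assumption 2.2 holds for all but countably many $v_x$.*

*Proof.* By (7), a common zero $s$ is a zero of both $ac_1$ and $\Delta$. The zeros of $ac_1$ form a countable set independent of $v_x$.

At such a point, $\Delta(s)$ is affine in $v_x^{-2}$. It therefore vanishes for at most one speed, unless $s^2d_2=bc_2=0$. By (2) and $c_2(0)>0$, that exception forces $b(s)=0$. But then $s$ is real and nonzero, so $c_1(s)>0$ and $a(s)=-ls/(ml_2)\ne0$, a contradiction. ∎

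## 3 Lower bounds on the controller order

The argument has two parts. A quasi-polynomial without zeros to the right of a vertical line must be dominated by its undelayed term somewhere near that line, at a frequency controlled by its degree. For the front-steered vehicle, (6) rules out such dominance at all frequencies below $ce^{\ell\rho}$.

### 3.1 Quasi-polynomials without slow zeros

The following lemma uses the method of Voorhoeve (1976) for bounding the variation of the argument.

**Lemma 3.1.** *Let $T_0=0$, and let $T_1,T_2,T_3$ be distinct positive numbers. There is a constant $K$, depending only on them, with the following property.*

*Let $h=\sum_{j=0}^3h_j$, where $h_j=A_j(s)e^{-T_js}$, the $A_j$ are polynomials of degree at most $N$, $N\ge1$, and $A_0\not\equiv0$. Suppose that $h$ has no zero with $\operatorname{Re}s>x_0$ and $\operatorname{Im}s\ge y_0$. Then, for some $x\in(x_0,x_0+K)$, the segment $\{x+iy:y_0\le y\le y_0+KN\}$ contains a set $Y$ of length at least $N$ on which*

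$$|h_0|>4|h_j|,\qquad j=1,2,3.$$

*Proof.* Terms that vanish identically are omitted. The constants in this proof depend only on the $T_j$.

*Step 1: variation of the argument.* Let $V_J(g)$ be the total variation of $\arg g$ along a segment $J$. If $g$ and $g'$ have no zeros or poles on $J$, Voorhoeve's inequality states that

$$V_J(g)\le V_J(g')+\pi.$$

To see this, parametrize $J$ linearly and put $\vartheta=\arg(\dot g/g)$. The derivative of $\arg g$ has the sign of $\sin\vartheta$, so almost everywhere

$$\Big|\frac{d}{dt}\arg g\Big|\le\Big|\frac d{dt}\arg\dot g\Big|-\frac d{dt}\operatorname{dist}(\vartheta,2\pi\mathbb Z).$$

Integration gives the inequality.

Divide $h$ by one of its terms and differentiate. This removes one term, so after at most three repetitions a single term remains. Hence $V_J(h)$ is at most $3\pi$ plus the variations of at most four functions $Q(s)e^{-Ts}$. Here $Q$ is rational of degree $O(N)$, and $T$ is real and bounded.

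Each zero or pole of $Q$ contributes at most $\pi$ along a whole line. Consequently, if $J$ is horizontal and $B$ is a union of $M$ disjoint segments of one vertical line,

$$V_J(h)\le CN,\qquad V_B(h)\le C(N+M+|B|).\tag{8}$$

This holds first for lines avoiding the zeros and poles of the auxiliary functions. By continuity, it holds whenever $h\ne0$ on the closed segments.

*Step 2: choice of the line.* Fix $R,\Omega>0$, and consider the rectangle $(x_0,x_0+R)\times[y_0,y_0+\Omega]$. Call $s$ a *tie* if $|h_j|\le4|h_k|$ and $|h_k|\le4|h_j|$ at $s$ for some $j\ne k$.

Factoring $A_j$ shows that, for almost every $x$,

$$\int_{\mathbb R}\big|\partial_x\log|A_j(x+iy)|\big|\,dy\le\pi N.$$

Thus, outside a set of $y$ of measure at most $4\pi NR$, every $\log|A_j|$ varies by at most $1$ along the row at height $y$. On such a row, $\log|h_j/h_k|$ equals $(T_k-T_j)x$ plus a function of oscillation at most $2$. The ties in that row therefore have length at most $C$.

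It follows that the ties in the rectangle have area at most $C\Omega+4\pi NR^2$. On some vertical section, they form a set $B$ with

$$|B|\le C\Omega/R+4\pi NR.\tag{9}$$

*Step 3: argument principle.* On this section, the $|h_j|^2$ are polynomials in $y$ of degree at most $2N$. So $B$ and its complement consist of $O(N)$ intervals. On each interval $J$ of the complement, one term $h_j$ exceeds four times every other term in modulus. The upward increment of $\arg h$ along $J$ is then at most $-T_j|J|+V_J(A_j)+\pi$.

Let $Y$ be the union of the intervals with $j=0$, and put $T_{\min}=\min_{j\ge1}T_j$. By (8), the increment $\Phi$ along the whole section satisfies

$$\Phi\le-T_{\min}(\Omega-|Y|-|B|)+C(N+|B|).$$

Complete the section to a rectangle whose right side lies so far to the right that $h_0$ dominates there. This rectangle contains no zero of $h$, and each of its other three sides contributes $O(N)$. Hence $\Phi\ge-CN$. Together with (9), this gives

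$$|Y|\ge\Omega-C(N+NR+\Omega/R).$$

Choose $R=2C$, and then $\Omega=KN$ with $K\ge R$ large enough. ∎

### 3.2 Application to the vehicle

**Theorem 3.1.** *Suppose that Assumption 2.1 holds and $L_1\ne L_2$. There is $c>0$ such that, for all $\sigma>0$:*

*(i) if $\chi=0$, then $n^*(\sigma)+1\ge c\,e^{\ell\sigma/v_x}$;*

*(ii) if $\chi=1$, then $n^*(\sigma)+1\ge c\,\sigma/v_x$.*

*If $\psi_2>0$, the constant in (i) is uniform over $v_x\ge v_0$, for any $v_0>0$.*

*Proof.* It suffices to treat large $\rho$. Let a controller of order $n$ achieve the rate $\sigma$, and let $\varpi$ be $s^2$ times the product of the denominators of the $R_i$ and $S_i$. Each $P_i$ occurs in only one column of (3), so

$$h\triangleq\varpi E=A_0+A_1e_1+A_2e_2+A_3e_1e_2,$$

with polynomials $A_j$ of degree at most $n+C_0$, for a fixed integer $C_0\ge1$. Moreover, $A_0\not\equiv0$, since $E/s^{n+2}\to1$ as $s\to+\infty$.

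Fix $y_0$ larger than the moduli of the zeros of $\varpi$, and such that $|w_i|\le C|s|^{\nu_i}$ for $|s|\ge y_0$. By Lemma 2.1, Lemma 3.1 applies with $x_0=-\rho$, any $N\ge n+C_0$, and the distinct numbers $(T_1,T_2,T_3)=(L_1,L_2,L_1+L_2)$.

(i) By (4) and (6), each $f_j$ contains a factor $e_1-w_1$ or $e_2-w_2$. Hence, for every controller,

$$A_0+A_1w_1+A_2w_2+A_3w_1w_2\equiv0.\tag{10}$$

Take $N=n+C_0$ and $s\in Y$. If $|w_i(s)|\le|e_i(s)|$ for both $i$, then (10) gives

$$|h_0|\le|h_1|+|h_2|+|h_3|<\tfrac34|h_0|,$$

which is impossible. So $C|s|^{\nu_i}\ge|w_i(s)|>e^{L_i(\rho-K)}$ for some $i$. Consequently,

$$\rho+K+y_0+K(n+C_0)\ge|s|\ge ce^{\ell\rho},$$

which proves (i).

The speed enters the constants only through the bound on $w_2$. If $\psi_2>0$, that bound is uniform for bounded $\kappa_2$, hence for $v_x\ge v_0$.

(ii) Setting $P_1=P_2=1$ in (3) gives the determinant $\phi_1\phi_2s^2D$. With $\tilde w_2\triangleq(R_2-1)/S_2$, this means that

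$$A_0+A_1w_1+A_2\tilde w_2+A_3w_1\tilde w_2=\phi_1\phi_2\varpi s^2D.\tag{11}$$

Fix a small $\delta>0$, and suppose that $n+C_0\le N\triangleq\lfloor\delta\rho\rfloor$. Then $Y$ lies in the disc $|s|\le2\rho$. Let $\|\cdot\|$ denote the maximum modulus on this disc.

By Cartan's lemma (Levin 1996), a monic polynomial of degree $k$ has modulus at least $(H/e)^k$ outside discs whose radii sum to at most $2H$. Apply it with $H=\delta\rho/8$ to the factor of $A_j$ whose zeros lie in $|s|\le4\rho$. Each remaining linear factor varies in modulus by a ratio of at most $3$ on $|s|\le2\rho$. Hence, outside discs of total diameter at most $\delta\rho/2$,

$$|A_j(s)|\ge e^{-\epsilon\rho}\|A_j\|\quad\text{for }|s|\le2\rho,\qquad \epsilon\triangleq\delta\log(131/\delta).$$

These discs cannot cover $Y$. Therefore $\|A_j\|\le e^{\epsilon\rho-T_j(\rho-K)}\|A_0\|$ for $j\ge1$.

Choose a circle about the origin, with radius in $[\rho/4,\rho/2]$, that avoids the discs for $A_0$. On it,

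$$|A_j|\le e^{2\epsilon\rho-T_j(\rho-K)}|A_0|,\qquad |e^{-T_js}|\le e^{T_j\rho/2},\qquad |w_1|+|\tilde w_2|\le\rho^C.$$

For small $\delta$ and large $\rho$, the term $A_0$ thus dominates both $h$ and (11) on the circle. By Rouché's theorem, $E$ and $s^2D$ have equally many zeros inside it. So $E$ has a zero with $|s|\le\rho/2$, contradicting Lemma 2.1. ∎

## 4 Controllers of matching order

### 4.1 Construction

**Lemma 4.1.** *Under Assumptions 2.1 and 2.2, there are real entire functions $X_j$ of exponential type with $X_0f_0+X_1f_1+X_2f_2=1$. Moreover, $w_1\not\equiv w_2$ if $L_1=L_2$.*

*Proof.* By Hörmander (1967), entire functions of exponential type satisfy such an identity if $\sum|f_j|\ge ce^{-C|s|}$ on $\mathbb C$. Replacing $X_j(s)$ by $(X_j(s)+\overline{X_j(\bar s)})/2$ makes the solution real.

On compact sets, the required bound follows from Assumption 2.2. By (6) and (7), it remains to show that, for large $|s|$,

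$$\epsilon(s)\triangleq\max_i|e_i/w_i-1|\ge|s|^{-C}.$$

If $\epsilon(s)\le\frac12$, then $-L_i\operatorname{Re}s=\nu_i\log|s|+O(1)$ for both $i$. This is impossible for large $|s|$ unless $L_1/\nu_1=L_2/\nu_2$.

In that case, write $L_i=k_iL$ with coprime positive integers $k_i$. Then $e_1^{k_2}=e_2^{k_1}$, so $|w_1^{k_2}/w_2^{k_1}-1|\le C\epsilon(s)$. Since the $w_i$ are rational, this gives the claim unless $w_1^{k_2}\equiv w_2^{k_1}$.

Suppose that this identity holds. Choose integers $p,q$ with $pk_1+qk_2=1$. Then $w=w_1^pw_2^q$ satisfies $w_i=w^{k_i}$. By Picard's great theorem, $e^{Ls}w(s)=1$ has arbitrarily large solutions. These are common zeros of $c_1$ and $\Delta$, contradicting Assumption 2.2. The case $k_1=k_2=1$ gives the last assertion. ∎

The next lemma converts a frequency bound into a controller order.

**Lemma 4.2.** *Suppose that the identity in Lemma 4.1 holds. Fix $f\in\mathcal I$ and an integer $k\ge-1$ such that $f/s^k\to1$ at infinity in every $\mathbb H_\rho$. If $\Omega\ge\max\{1,\rho\}$ and*

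$$|f(s)|\ge\tfrac12|s|^k\qquad\text{for }s\in\mathbb H_\rho,\ |s|\ge\Omega,$$

*then some linear front-steering controller of order at most $C\Omega$ has $E\ne0$ on $\mathbb H_\rho$. The constant $C$ is independent of $\rho$ and $\Omega$.*

*Proof.* Put $\zeta=s/\Omega$ and $\langle\zeta\rangle=\max\{1,|\zeta|\}$. On $\mathbb H_\rho$, one has $|\zeta+2|\ge\langle\zeta\rangle$. Also $|f|,|f_j|\le e^{C\Omega}\langle\zeta\rangle^{k_0}$ there, for a fixed integer $k_0\ge0$.

*Step 1: removal of the slow zeros.* Let $q(\zeta)$ be the monic real polynomial with the same zeros as $f$ in $|\zeta|\le2$. By Jensen's formula, its degree $M$ is at most $C\Omega$. Moreover, $|q|\le(3\langle\zeta\rangle)^M$ everywhere, and $|q|\ge1$ for $|\zeta|\ge3$.

The entire function $g=f/q$ therefore satisfies $|g|\le e^{C\Omega}$ for $|\zeta|\le20$. It also satisfies

$$|g|\ge e^{-C\Omega}\langle\zeta\rangle^{-M-1}\quad\text{on }\mathbb H_\rho.\tag{12}$$

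For $|\zeta|\ge1$, this follows from the hypothesis. For $|\zeta|\le1$, apply Harnack's inequality to the nonnegative harmonic function $C\Omega-\log|g|$ in $|\zeta|<2$, using its value at $\zeta=1$.

*Step 2: approximation within $\mathcal I$.* Let $Y_j$ be the Taylor polynomial of $gX_j$ in $\zeta$, of degree less than $J$. The coefficient of $\zeta^p$ in $gX_j$ has modulus at most $e^{C\Omega}20^{-p}$.

Thus $2e^{C\Omega}(\langle\zeta\rangle/10)^J$ bounds $|gX_j-Y_j|$ for $|\zeta|\le10$, and bounds $|Y_j|$ for $|\zeta|\ge10$. The error $\mathcal E\triangleq g-\sum Y_jf_j=\sum(gX_j-Y_j)f_j$ therefore obeys

$$|\mathcal E|\le e^{C\Omega}\,10^{-J}\langle\zeta\rangle^{J+k_0}\quad\text{on }\mathbb H_\rho.\tag{13}$$

*Step 3: a combination without zeros.* Put $J'=J+2M+k_0+3$, and divide:

$$(\zeta+2)^{J'}=Qq+W,\qquad \deg W<M.$$

For $|\zeta|=4$,

$$\frac{W(\zeta)}{q(\zeta)}=\frac1{2\pi i}\oint_{|u|=3}\frac{(u+2)^{J'}}{q(u)(\zeta-u)}\,du.$$

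The maximum principle then gives $|W|\le e^{C\Omega}5^J\langle\zeta\rangle^M$ everywhere. Define

$$\tilde E\triangleq Qf+W\sum_jY_jf_j=(\zeta+2)^{J'}g-W\mathcal E.$$

By (12) and (13), with $C$ independent of $J$,

$$\left|\frac{W\mathcal E}{(\zeta+2)^{J'}g}\right|\le e^{C\Omega}\,2^{-J}\langle\zeta\rangle^{-2}\quad\text{on }\mathbb H_\rho.$$

Choose $J=O(\Omega)$ so that this is at most $\frac12$. Then $\tilde E$ has no zero in $\mathbb H_\rho$. It has the form $\tilde Df_0+N_1f_1+N_2f_2$, with real polynomials of degree $O(\Omega)$. After multiplication by a real constant, $\tilde E/s^{k'}\to1$ at infinity in $\mathbb H_\rho$, where $k'=J'-M+k\ge2$.

*Step 4: properness.* Let $J''=O(\Omega)$ exceed the degrees of $\tilde D,N_1,N_2$. For $\epsilon>0$, put

$$\Lambda=(1+\epsilon(s+\rho))^{J''},\qquad D=\tilde D+(\Lambda-1)s^{k'-2}.$$

Then $\deg N_j\le\deg D=O(\Omega)$, and

$$Df_0+N_1f_1+N_2f_2=\tilde E\Lambda\Big[1+(1-\Lambda^{-1})\Big(\frac{s^{k'-2}f_0}{\tilde E}-1\Big)\Big].$$

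The last parenthesis is bounded on $\mathbb H_\rho$ and tends to zero at infinity. The factor $1-\Lambda^{-1}$ has modulus at most $2$, and tends to zero locally uniformly as $\epsilon\to0$. So the bracket has no zero in $\mathbb H_\rho$ for small $\epsilon$. Dividing the triple by the leading coefficient of $D$ gives the controller. ∎

### 4.2 The least order

**Theorem 4.1.** *Suppose that Assumption 2.1 holds and, if $\chi=0$, that Assumption 2.2 holds. Then the following bounds are valid for all $\sigma>0$.*

*(i) If $\chi=0$ and $L_1\ne L_2$, then, with $\ell$ as in (5),*

$$c\,e^{\ell\sigma/v_x}\le n^*(\sigma)+1\le C\,e^{\ell\sigma/v_x}.$$

*(ii) If $\chi=0$ and $L_1=L_2$, then $n^*(\sigma)\le C(1+\sigma/v_x)$.*

*(iii) If $\chi=1$, then $n^*(\sigma)\le C(1+\sigma/v_x)$. This linear growth is optimal when $L_1\ne L_2$.*

*Proof.* The lower bounds are Theorem 3.1. For the upper bounds, Lemmas 4.2 and 2.1 are applied with different choices of $f$.

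(i) By (7), $f$ may be a constant multiple of $ac_1$ (for $i=1$) or of $\Delta$ (for $i=2$). With the appropriate normalization and exponent $k$, these satisfy

$$|f/s^k-1|\le C|s|^{-1}+Ce^{L_i\rho}|s|^{-\nu_i}\qquad\text{for }s\in\mathbb H_\rho,\ |s|\ge C.$$

Choosing $i$ with $L_i/\nu_i=\ell$ permits $\Omega=Ce^{\ell\rho}$.

(ii) Now $e_1=e_2$, so (6) and Lemma 4.1 give

$$a\theta_1\Delta-\theta_2ac_1=a\theta_1\theta_2(w_1-w_2)\not\equiv0.$$

Clearing the denominators of $\theta_1,\theta_2$ yields a nonzero element of $\mathcal I$ that is both rational and entire, hence a polynomial. Taking its monic multiple as $f$ permits $\Omega=C(1+\rho)$.

(iii) Use the rear steering to impose the proper second-order law

$$\alpha_2=\vartheta(s)\,\frac{\psi_2s}{\kappa_2l}\big[I_zs\hat r-ml_1(s\beta+\hat r)\big],\qquad \vartheta\triangleq(1+\epsilon(s+\rho))^{-2}.$$

By (3), the bracket equals $lc_2u_2$. For $s\in\mathbb H_\rho$, the equation $d_2u_2=\alpha_2$ becomes

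$$\big[1-\psi_2\vartheta-\psi_2P_2(1-\vartheta)\big]u_2=0.$$

On $\mathbb H_\rho$, one has $|1-\psi_2\vartheta|\ge\phi_2$, and $P_2(1-\vartheta)\to0$ uniformly as $\epsilon\to0$. Hence $u_2=0$ for small $\epsilon$.

The remaining equations have determinant (4) with $c_2=0$ and $d_2=1$, where the front controller reads $\beta-l_2\hat r$ and $\hat r$. The corresponding functions are

$$f_0=d_1s^2,\qquad f_1=ac_1,\qquad f_2=-l_1sc_1/I_z.$$

By (2), $s^2$ is a polynomial combination of them, and $f_1(0)\ne0$. Hörmander's condition therefore holds. The proof of Lemma 4.2 applies unchanged, with $f=s^2$ and $\Omega=1+\rho$. ∎

**Remark 1.** The vehicle in Table 1 of [R] has $\chi=0$, $L_1=0.11$ m, $L_2=0.09$ m and $\psi_i=0.08$. For constant or exponential pressure, $\ell=L_2$. Under Assumption 2.2, the supremum of the rates achievable with order at most $n$ is therefore

$$\frac{v_x}{L_2}\big(\log(n+1)+O(1)\big).$$

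The upper estimate holds at every speed, uniformly as $v_x\to\infty$. For the quasi-static model of the same vehicle, order zero achieves every rate.

**Remark 2.** The exponential bound does not follow from counting slow open-loop modes. In the proof of (iii), two controller states remove all slow modes of the rear tire, however many there are. The obstruction is (10), which combines front steering with unequal contact lengths.

## 5 The speed threshold near the friction peak

This section concerns stabilization without a prescribed rate. Assumptions 2.1 and 2.2 are not needed, and constants are independent of $v_x$.

### 5.1 A right-half-plane zero of the tire

Let $\hat F_{yi}(\alpha_i)$ be the steady axle forces, and let $\tilde C_i\triangleq\hat F_{yi}'(\alpha_i^\star)$ be the cornering stiffnesses. A *turn* is a pair of positive slips with $l_1\hat F_{y1}(\alpha_1^\star)=l_2\hat F_{y2}(\alpha_2^\star)$. It determines an equilibrium of (1) at every speed.

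**Assumption 5.1.** The vehicle has $\chi=0$ and $\psi_1=\psi_2=0$. The pressure $\bar p_1$ is positive and log-concave on $(0,1)$. There is a turn, called the *peak*, at which $\tilde C_1=0$, $\hat F_{y1}''<0$ and $\tilde C_2<0$.

For example, let both axles have the same normalized characteristic, with a nondegenerate maximum, and let $l_2F_{z2}$ be slightly larger than $l_1F_{z1}$. The rear slip is then taken beyond the maximum. Such characteristics exist, because $\hat F_{yi}$ has a positive derivative with respect to the value of $\bar\mu_i$ and can therefore be prescribed locally.

The turns near the peak form a curve parametrized by $\alpha_1^\star$. Those *before the peak* have smaller $\alpha_1^\star$ and $\tilde C_1>0$.

At a turn, put

$$k_i=\frac{\bar\sigma_{0,i}\alpha_i^\star}{\bar\mu_i(\alpha_i^\star)},\qquad \gamma_i(\xi)=e^{-k_i\xi}+\frac{\alpha_i^\star\bar\mu_i'(\alpha_i^\star)}{\bar\mu_i(\alpha_i^\star)}(1-e^{-k_i\xi}).$$

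The linearized PDE is $(L_is+k_i)z_i+\partial_\xi z_i=2\gamma_i\alpha_i$. Hence (3), (4) and Lemma 2.1 hold, with the same proofs, for $d_i=1$ and $c_i=\hat c_i/v_x^2$, where

$$\hat c_i(s)=\int_0^1H_i(t)e^{-L_ist}dt,\qquad H_i(t)=2F_{zi}\bar\sigma_{0,i}e^{-k_it}\int_0^{1-t}\bar p_i(\xi+t)\gamma_i(\xi)\,d\xi.$$

The functions $\hat c_i$ do not depend on the speed, and $\hat c_i(0)=\tilde C_i$.

**Lemma 5.1.** *Under Assumption 5.1, every turn before the peak and sufficiently close to it satisfies*

$$\hat c_1(s)=\tilde C_1(1-s/s_0)G(s),$$

*where $s_0>0$ and $G$ is the Laplace transform of a probability density on $[0,L_1]$. The zero $s_0$ depends continuously on the turn, and $s_0/\tilde C_1$ has a positive limit at the peak.*

*Proof.* First, $H_1(t)\ge0$ implies $H_1(t')\ge0$ whenever $0<t<t'<1$. This is clear if $\gamma_1\ge0$. Otherwise, $\gamma_1$ changes sign once, from positive to negative, at some $\xi_*$.

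By log-concavity, the ratio $R(\xi)=\bar p_1(\xi+t')/\bar p_1(\xi+t)$, extended by zero beyond $1-t'$, is nonincreasing. Thus $(R(\xi)-R(\xi_*))\gamma_1(\xi)\ge0$. Integrating against $\bar p_1(\xi+t)$ proves the implication.

Consequently, $(t-t_0)H_1(t)\ge0$ for some $t_0$. Also, $H_1>0$ just to the left of $t=1$. At the peak, $\int_0^1H_1\,dt=0$, and therefore

$$\hat c_1'(0)=-L_1\int_0^1(t-t_0)H_1(t)\,dt<0.$$

The implicit function theorem gives a real zero $s_0$ with the stated behavior.

Finally, set $\omega(t)=\int_t^1H_1(t')e^{-L_1s_0(t'-t)}dt'$. This function vanishes at $0$ and $1$, and it is nonnegative by the sign pattern of $H_1$. Integration by parts gives

$$\hat c_1(s)=L_1(s_0-s)\int_0^1\omega(t)e^{-L_1st}dt,$$

and normalization at $s=0$ completes the proof. ∎

### 5.2 The critical speed

Since $b(0)>0$ and $\tilde C_2<0$, the speed

$$v_c\triangleq\frac{\sqrt{-b(s_0)\,\hat c_2(s_0)}}{s_0}\tag{14}$$

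is well defined close to the peak. By Lemma 5.1, it depends continuously on the turn, and $\tilde C_1v_c$ has a positive limit at the peak. Part (i) below uses the parity argument of Youla et al. (1974).

**Theorem 5.1.** *Suppose that Assumption 5.1 holds, and fix $\epsilon>0$. Every turn before the peak and sufficiently close to it has the following properties.*

*(i) If $v_x<v_c$, no static gain is stabilizing, nor is any controller whose matrix $A_c$ is Hurwitz.*

*(ii) If $v_x=v_c$, no controller of any order is stabilizing, although the linearized quasi-static model is controllable.*

*(iii) If $v_x\ge(1+\epsilon)v_c$, some static gain is stabilizing.*

*In particular, every sufficiently high speed has a turn to which (ii) applies.*

*Proof.* Since $c_1(s_0)=0$, equations (4) and (14) give, for every controller,

$$E(s_0)=D(s_0)\,s_0^2\,(1-v_c^2/v_x^2).$$

(i) Here $D(s_0)>0$, so $E(s_0)<0$. Since $E(s)\to+\infty$ as $s\to+\infty$, there is a real zero larger than $s_0$.

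(ii) Here $s_0>0$ is itself a zero for every controller.

The characteristic polynomial of the quasi-static loop is (4) with $D=1$ and constant $c_i=\tilde C_i/v_x^2$. In that model, $a(0)\ne0$ and $\Pi\to-l_1s/I_z$ as $v_x\to\infty$. At high speed, $a$ and $\Pi$ therefore span the polynomials of degree at most one. Since $\tilde C_1\ne0$, both poles can be placed arbitrarily, which is equivalent to controllability. This applies at $v_x=v_c$ because $v_c\to\infty$ at the peak.

(iii) Put $s_u=\sqrt{-b(0)\tilde C_2}/v_x$ and $\theta=s_u/s_0$. Then $\theta=(1+o(1))v_c/v_x$, so $\theta\le(1+\epsilon/2)^{-1}$ near the peak. With $\lambda=1+\epsilon/4$, the product $\lambda\theta$ stays uniformly below $1$.

Choose constant gains $N_1,N_2$ such that

$$\frac{\tilde C_1}{v_x^2}\Big(N_1a-N_2\frac{l_1s}{I_z}\Big)=\lambda s_u(s+s_u).$$

Then $\tilde C_1N_2/v_x^2=O(s_u)$. On $\mathbb H_0$, one has $|G|\le1$, $|c_2|\le Cs_u^2$ and $|bc_2+s_u^2|\le Cs_u^2|s|$. With $s=s_u\zeta$, equation (4) becomes

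$$\frac{E}{s_u^2}=(\zeta+1)\big[\zeta-1+\lambda(1-\theta\zeta)G(s_u\zeta)+O(s_u)\big],$$

uniformly for $\operatorname{Re}\zeta\ge0$.

The bracket has modulus at least $(1-\lambda\theta)|\zeta|-1-\lambda-O(s_u)$. This is positive for $|\zeta|\ge R$, with $R$ fixed in terms of $\epsilon$. For $|\zeta|\le R$, the bracket equals

$$(1-\lambda\theta)\zeta+\lambda-1+O(s_u).$$

Its real part is positive near the peak, because $s_u\le s_0\to0$.

Thus $E$ has no zero in $\mathbb H_0$, and hence none in $\mathbb H_\rho$ for some $\rho>0$. Lemma 2.1 proves (iii).

The final assertion follows from the continuity and divergence of $v_c$. ∎

**Remark 3.** Theorem 5.1 is consistent with [R], whose threshold depends on the equilibrium. It shows that this dependence cannot be removed by any choice of gain or controller order. In terms of $\tau_z=\bar L/v_x$, where $\bar L$ is the characteristic contact length, the limit for static gains is $(1+o(1))\bar L/v_c$. At a given high speed, the turns in (i) occupy a slip interval of width proportional to $1/v_x$.

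## 6 Conclusions

Two limits were established for the finite-dimensional design justified in [R]. Under the pressure assumption of Section 2, assigning a decay rate to a front-steered vehicle with unequal contact lengths requires exponential controller order. The exponent is exact in the absence of fixed modes, and steering the rear axle reduces the growth to linear.

Under the assumptions of Section 5, a zero of the front tire determines the asymptotically exact minimum speed for static stabilization. At every sufficiently high speed, it also makes some turn unstabilizable although its quasi-static model is controllable.

The order estimates are asymptotic, and the controllers of Section 4 carry no bound on their gains or robustness. Time-varying controllers, tires with damping terms, and general $C^1$ pressures are not covered. It also remains open whether the linear upper bound for equal contact lengths is optimal.
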